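\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}

\begin{document}

\title{Equilibrium arrivals to a single machine with convex deviation penalties and random job sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical customers choose when to send their jobs to a first-come first-served machine that is always available. Each pays for the deviation of his start time from a common due date, and waiting is free. For deterministic jobs and linear earliness and tardiness penalties, Glazer, Hassin and Ravner showed that the customers arrive together in every Nash equilibrium. We characterize all equilibria for any convex penalty that vanishes only at the due date, and for any i.i.d.\ job sizes that are not known in advance and yield finite expected penalties. An equilibrium exists, and every equilibrium is symmetric. Either all arrive together, or each customer joins a single cluster with probability $p\in[0,1)$ and otherwise arrives according to a density that ends at the due date. There is at most one equilibrium for each such $p$. One explicit inequality is necessary and sufficient for all equilibria to be pure. With linear earliness and tardiness rates $\gamma$ and $\beta$, it holds for every population size if and only if the minimal job size is at least $\sqrt{\beta/(\beta+\gamma)}$ times the mean. For linear penalties we also show that pure equilibria can fail to exist for any number of customers. Yet, for fixed rates and job size distribution, the equilibrium probability that the customers do not all arrive together is exponentially small in their number.
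\end{abstract}

\section{Introduction}

This paper studies the decentralized version of single machine scheduling around a common due date. Every job has an owner who decides when to submit it. The machine works in first-come first-served (FCFS) order and breaks ties at random. An owner cares about when his job starts, but not about how long it waits.

The game was introduced by Glazer, Hassin and Ravner \cite{GHR}. Their main result concerns unit jobs and a weighted absolute deviation penalty. It states that the Nash equilibria are exactly the profiles in which everybody arrives at the same instant, chosen from a certain interval \cite[Lemmas 3--5 and Proposition 6]{GHR}. For non-linear penalties and for two examples of random job sizes, they check whether arriving together remains \emph{an} equilibrium. This leaves open which other equilibria these models have, and what happens when arriving together is not stable.

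We answer both questions for identical customers with a convex penalty and i.i.d.\ job sizes, under the assumptions of Section \ref{sec:model}. Theorem \ref{thm:main} shows that an equilibrium exists and that every equilibrium is symmetric. A mixed equilibrium has at most one atom, followed by a possibly empty pause and then by a density that runs until the due date. The size of the atom determines the mixed equilibrium. The theorem also gives a necessary and sufficient condition, \eqref{eq:C} below, for the conclusion of \cite{GHR} that all equilibria are pure. Deterministic jobs satisfy it for every convex penalty, so their result is a special case. Our proof does not use it. The condition fails whenever jobs can be arbitrarily short.

The reason is that a cluster of short jobs may finish before the due date. A customer who stays out of the cluster can then avoid being early, whereas the customer who is drawn last within it cannot. This advantage sustains randomization.

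For linear penalties we draw three conclusions. First, purity for all population sizes is decided by a square-root threshold on the ratio of the minimal to the mean job size. Second, it was suggested on numerical grounds in \cite[Example 2]{GHR} that exponential jobs always admit a pure equilibrium when there are more than two customers. This is false for every population size. Third, for fixed rates and job size distribution, clustering survives in an approximate form: in every equilibrium it fails with a probability that is exponentially small in the population size.

Section \ref{sec:lit} discusses related work and Section \ref{sec:model} presents the model. The equilibria are characterized in Section \ref{sec:eq}. Section \ref{sec:sens} examines how they depend on the parameters.

\section{Literature}\label{sec:lit}

Centralized sequencing with earliness and tardiness penalties is reviewed in \cite{BS}. The study of strategic arrival times to a stochastic queue began with \cite{GH} and is surveyed in \cite{HR}. In most of this work a customer is always harmed by those ahead of him. Juneja and Shimkin \cite{JS} prove that the equilibrium is unique and symmetric when service is exponential and the waiting and tardiness costs are linear. Breinbjerg \cite{B} studies symmetric equilibria for general service times, with utilities that decrease in the waiting and completion times. Sherzer and Kerner \cite{SK} add an earliness cost that is charged on the arrival time. Like them, we use a coupling to compare two candidate equilibria. An atom followed by a pause and a density appears in \cite{HK,H}, where the atom is forced by an opening time. Here there is no opening time, and a predecessor may be either helpful or harmful.

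Payoffs that are not monotone in the order of moves have been studied in economics. Park and Smith \cite{PS} characterize the symmetric equilibria of timing games with rank-order payoffs. Our expression for the cost of an atom, as an average of binomial mixtures of rank costs, follows theirs. Anderson, Smith and Park \cite{ASP} find, with a continuum of players, equilibria in which a rush is followed by gradual pre-emption that ends at the ideal time. Our mixed equilibria have this shape. In those models a payoff depends on a player's own time and rank. In a queue it also depends on when his predecessors arrived, so their results do not apply.

The closest work is \cite{GHR}. Besides the model, we take from it the two deviations that determine the interval of pure equilibria. Part (b) of Theorem \ref{thm:main} is a direct extension of that argument. The contribution of this paper lies in the other three parts and their consequences.

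\section{Model}\label{sec:model}

There are $n\ge2$ customers with one job each and a common due date $0$. Customer $i$ draws an arrival time $T_i\in\mathbb R$ from a cdf $F_i$ of his choice, independently of the others. Jobs are processed in FCFS order, and ties are broken by a uniform lottery. A customer whose job starts at time $s$ pays $f(s)$.

\medskip\noindent\textbf{Assumptions} (in force throughout):
\begin{enumerate}
\item The penalty $f$ is convex, $f(0)=0$, and $f(s)>0$ for $s\ne0$.
\item The job sizes $X_1,\dots,X_n$ are independent copies of $X\ge0$, with $\P(X>0)>0$. They are independent of the arrival times and of the lottery.
\item With $Y_k=X_1+\dots+X_k$, we have $\E f(t+Y_{n-1})<\infty$ for all $t$.
\end{enumerate}
Let $\mu=\E X<\infty$, let $x_0$ be the essential infimum of $X$, and let $f'$ be the right derivative of $f$. The \emph{linear penalty} is $f(s)=\gamma(-s)^++\beta s^+$, with $\beta,\gamma>0$. The base model of \cite{GHR} has the linear penalty and $X=1$.

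Let $C_i(t)$ be the expected cost of customer $i$ if he arrives at $t$, and let $c_i=\inf_tC_i(t)$. A profile $(F_1,\dots,F_n)$ is an \emph{equilibrium} if $C_i(T_i)=c_i$ almost surely for every $i$. It is \emph{pure} if all the $F_i$ are point masses, and \emph{mixed} otherwise.

The cost of following $k$ jobs that arrive at $t$, and the cost of one more predecessor, are
\[
f_k(t)=\E f(t+Y_k)\quad(0\le k\le n-1),\qquad g_k=f_{k+1}-f_k\quad(0\le k\le n-2).
\]
We write $g=g_0$, so that $g_k(t)=\E g(t+Y_k)$.

For a given set of jobs let $W(t)$ be the work that arrives in $(-\infty,t]$. A further job that arrives at $t$, behind all this work, starts at
\begin{equation}\label{eq:V}
V(t)=W(t)+I(t),\qquad I(t)=\sup_{y\le t}\{y-W(y-)\}.
\end{equation}
Let $V_i$ and $V_{ij}$ denote this process for all jobs except $i$, and for all jobs except $i$ and $j$. Define
\[
\Phi_i(t)=\E f(V_i(t)),\qquad \pi_i(t)=\P(V_i(t)=t),\qquad D_{ij}(t)=\E g(V_{ij}(t)).
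\]
Thus $\Phi_i(t)$ is the cost of arriving just after $t$, and $D_{ij}(t)$ is the cost to $i$ of letting $j$ in just ahead of him. The idle probability satisfies $\pi_i(t)\ge\prod_{j\ne i}(1-F_j(t))$. We write $\Delta F(t)=F(t)-F(t-)$, and we drop the subscripts when the profile is symmetric.

\section{Equilibrium analysis}\label{sec:eq}

An extra predecessor helps a customer who would be very early and hurts one who would be late. The first lemma shows that the sign changes only once. Proofs that do not appear in the text are in the Appendix.

\begin{lemma}\label{lem:zero}
The function $g_k(t)$ is locally Lipschitz in $t$ and non-decreasing in $t$ and in $k$. If $m\le n-2$ and $w_0,\dots,w_m>0$, then $\sum_{k\le m}w_kg_k$ has exactly one zero, and this zero is negative.
\end{lemma}

Let $\theta<0$ be the zero of $g$. For $n\ge3$ we have $g_1(\theta)=\E g(\theta+X)>0$.

\subsection{Two-customer game}

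Suppose that $n=2$ and both customers arrive at $t$. Either can secure the first or the second place by an arbitrarily small move. In equilibrium the two places must therefore cost the same, that is, $t=\theta$. However, a customer who accepts the second place can also arrive at $0$, and then he is never early. This is a strict gain exactly when $\theta+x_0<0$. The following consequence of the general analysis describes both cases.

\begin{proposition}\label{prop:two}
For $n=2$ the equilibrium is unique. If $\theta+x_0\ge0$, both customers arrive at $\theta$. Otherwise both use the same density, supported on an interval $[t_a,0]$ with $t_a>\theta$.
\end{proposition}

\begin{example}
Let the penalty be linear and let $X$ be exponential with mean $1$, a case shown in \cite{GHR} to have no pure symmetric equilibrium. Here $g(t)=(\beta+\gamma)e^t-\gamma$ for $t\le0$. Put $Q=1-\pi$. The memoryless property gives $\Phi(t)=-\gamma t+Q(t)g(t)$ and $Q'=F'-Q$. Since $\Phi=-\gamma t_a$ on the support, the equilibrium is
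\[
F(t)=Q(t)+\int_{t_a}^tQ(y)\,dy,\qquad Q(t)=\frac{\gamma(t-t_a)}{(\beta+\gamma)e^t-\gamma},\qquad t_a\le t\le0,
\]
where $t_a$ is determined by $F(0)=1$.
\end{example}

For the linear penalty and $X$ uniform on $\{1,2\}$, the condition $\theta+x_0\ge0$ reads $\beta\le2\gamma$. The arrival time given for $\beta>2\gamma$ in \cite[Example 1]{GHR} is therefore not an equilibrium, because deviating to $0$ is profitable.

\subsection{General equilibrium properties}

We now let $n\ge2$ be arbitrary and rule out asymmetric equilibria. The key fact is part (c) of the next lemma. Up to the due date, the externality that a job imposes on a later arrival is non-decreasing in the time of that arrival.

\begin{lemma}\label{lem:dyn}
The following hold for every profile.
\begin{enumerate}[label=(\alph*)]
\item The functions $\Phi_i$ and $D_{ij}$ are right-continuous with left limits, and $D_{ij}$ is non-decreasing. The one-sided limits of $C_i$ at $t$ are $\Phi_i(t-)$ and $\Phi_i(t)$, so both are at least $c_i$. They equal $C_i(t)$ if no other customer has an atom at $t$. In general,
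\begin{equation}\label{eq:tie}
C_i(t)\ge\Phi_i(t-)+\tfrac12\sum_{j\ne i}D_{ij}(t-)\Delta F_j(t).
\end{equation}
\item There are functions $\bar D_{ij}(y)\in[D_{ij}(y-),D_{ij}(y)]$ such that, for $s<t$,
\begin{equation}\label{eq:dyn}
\Phi_i(t)-\Phi_i(s)=\int_s^tf'(y)\pi_i(y)\,dy+\sum_{j\ne i}\int_{(s,t]}\bar D_{ij}\,dF_j .
\end{equation}
\item There is a kernel $K_{ij}=K_{ji}$, which does not depend on $F_i$ or $F_j$, such that
\begin{equation}\label{eq:ker}
\Phi_i(t)=\E f(V_{ij}(t))+\int_{(-\infty,t]}K_{ij}(y,t)\,dF_j(y),\qquad K_{ij}(t,t)=D_{ij}(t).
\end{equation}
For $y\le0$, the function $K_{ij}(y,\cdot)$ is non-decreasing on $[y,0]$. For $t$ in a bounded subset of $(-\infty,0]$, the function $K_{ij}(\cdot,t)$ has a Lipschitz constant $L$ that does not depend on $t$ or on the profile.
\end{enumerate}
\end{lemma}

In the next three lemmas $(F_1,\dots,F_n)$ is an equilibrium, $t_a$ is the infimum of the union of the supports, and $p_i=F_i(t_a)$.

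\begin{lemma}\label{lem:lead}
\begin{enumerate}[label=(\alph*)]
\item At most one customer has positive mass on $[0,\infty)$, and $-\infty<t_a<0$.
\item Let $s<0$ and $i\ne j$. Suppose that $F_i-F_j$ is non-decreasing on $(-\infty,s]$, that $D_{jk}(s)\ge0$ for all $k\ne j$, and that $\Phi_j(s)-\Phi_i(s)>c_j-c_i$. Then $F_j(s)=1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:start}
All the $p_i$ have the same value $p$. If $p<1$, then all the $c_i$ are equal and
\begin{equation}\label{eq:steep}
\lim_{t\downarrow t_a}\frac{D_{ij}(t)}{t-t_a}=\infty\qquad\text{for all }i\ne j.
\end{equation}
Moreover, if $p<1$, then $D_{ij}(t_a)>0$ unless $n\ge3$ and $(t_a,p)=(\theta,0)$.
\end{lemma}

\begin{lemma}\label{lem:sym}
All the $F_i$ equal a single cdf $F$. It satisfies $F(0-)=1$ and has no atom except possibly at $t_a$.
\end{lemma}

\subsection{Symmetric equilibrium}

Suppose that each of the other customers arrives at $t$ with probability $u$, and later otherwise. Then $\Phi(t)$ and $D(t)$ equal
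\[
\phi(t,u)=\sum_{k=0}^{n-1}\binom{n-1}{k}u^k(1-u)^{n-1-k}f_k(t),\qquad
d(t,u)=\sum_{k=0}^{n-2}\binom{n-2}{k}u^k(1-u)^{n-2-k}g_k(t).
\]
We have $\partial\phi/\partial u=(n-1)d$, and $d$ is non-decreasing in both arguments. Implement the lottery by independent uniform labels. Conditioning on a customer's own label shows that joining an initial atom of size $p$ at time $t$ costs $a(t,p)=\int_0^1\phi(t,pv)\,dv$. Integration by parts gives
\begin{align}
\phi(t,p)-a(t,p)&=(n-1)p\int_0^1v\,d(t,pv)\,dv,\label{eq:l}\\
a(t,p)-f(t)&=(n-1)p\int_0^1(1-v)\,d(t,pv)\,dv.\label{eq:r}
\end{align}
By Lemma \ref{lem:zero}, for each $p\in[0,1]$ the integrals in \eqref{eq:l} and \eqref{eq:r} have unique zeros in $t$. Call them $\ell(p)$ and $r(p)$, respectively. For $p>0$, joining the atom is at least as good as arriving just before or just after it if and only if $\ell(p)\le t\le r(p)$.

When all the others arrive at $t<0$, the costs of joining them and of arriving at $0$ are
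\[
A(t)=a(t,1)=\frac1n\sum_{k=0}^{n-1}f_k(t),\qquad B(t)=\E f\big((t+Y_{n-1})^+\big).
\]
Observe that
\begin{equation}\label{eq:B}
B(t)\le f_{n-1}(t),\quad\text{with equality if and only if }t+(n-1)x_0\ge0.
\end{equation}
Let $\overline t=r(1)$, the unique solution of $A(t)=f(t)$. The condition that will decide whether mixed equilibria exist is
\begin{equation}\label{eq:C}
\E f\big(Y_{n-1}-(n-1)x_0\big)\le\frac1n\sum_{k=0}^{n-1}\E f\big(Y_k-(n-1)x_0\big).\tag{C}
\end{equation}

\begin{lemma}\label{lem:thr}
The function $\ell$ is continuous and non-increasing, $\ell(0)=\theta$, and $\ell\le r$. The function $B-A$ is strictly increasing on $(-\infty,0]$ and has a zero $\underline t<0$. Condition \eqref{eq:C} is equivalent to $\ell(1)+(n-1)x_0\ge0$. If it holds then $\underline t=\ell(1)$, and otherwise $\underline t>\ell(1)$.
\end{lemma}

The mixed equilibria are described by the following conditions on a cdf $F$, a number $p\in[0,1)$ and times $t_a\le t_b<0$.
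\begin{enumerate}[label=(M\arabic*)]
\item Either $p>0$ and $\ell(p)\le t_a\le r(p)$, or $p=0$ and $t_a\ge\theta$.
\item $F=0$ before $t_a$ and $F=p$ on $[t_a,t_b]$. Also $\E f(\max\{t_b,t_a+Y_N\})=a(t_a,p)$, where $N\sim\mathrm{Bin}(n-1,p)$ is independent of the sizes.
\item $F$ is absolutely continuous on $[t_b,0]$, $F(0)=1$, and
\[
(n-1)D(t)F'(t)=-f'(t)\pi(t)\qquad\text{for almost every }t\in(t_b,0).
\]
\end{enumerate}
The values $D(t)$ and $\pi(t)$ depend only on $F$ up to time $t$, so (M3) is a forward equation with a terminal condition.

\begin{lemma}\label{lem:mixed}
A cdf $F$ is a symmetric mixed equilibrium if and only if it satisfies (M1)--(M3) for some $p,t_a,t_b$. In that case $F$ is strictly increasing on $[t_b,0]$, $d(t_a,u)>0$ for $u>p$, and
\begin{equation}\label{eq:key}
0<(n-1)\int_p^1d(t_a,u)\,du\le f_{n-1}(t_a)-B(t_a).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:unique}
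For each $p\in[0,1)$, at most one cdf satisfies (M1)--(M3).
\end{lemma}

\begin{lemma}\label{lem:exist}
If \eqref{eq:C} fails, then a symmetric mixed equilibrium exists.
\end{lemma}

Combining the lemmas yields the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model} the following hold.
\begin{enumerate}[label=(\alph*)]
\item An equilibrium exists, and every equilibrium is symmetric.
\item The pure equilibria are the profiles in which all arrive at one time $t$ with $\underline t\le t\le\overline t$. There are none if $\underline t>\overline t$.
\item The mixed equilibria are the solutions of (M1)--(M3). There is at most one for each $p\in[0,1)$.
\item Every equilibrium is pure if and only if \eqref{eq:C} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Symmetry is Lemma \ref{lem:sym}. Part (c) then follows from Lemmas \ref{lem:mixed} and \ref{lem:unique}.

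In a pure equilibrium all arrive at one time $t<0$, again by Lemma \ref{lem:sym}. The infimum of the costs of earlier arrivals is $f(t)$. Arriving at $y>t$ costs $\E f(\max\{y,t+Y_{n-1}\})$, which is minimized at $y=0$. Hence $t$ is an equilibrium if and only if $A(t)\le f(t)$ and $A(t)\le B(t)$. This is (b).

In a mixed equilibrium, \eqref{eq:key} and \eqref{eq:B} give $t_a+(n-1)x_0<0$. Since $t_a\ge\ell(p)\ge\ell(1)$, condition \eqref{eq:C} fails by Lemma \ref{lem:thr}. Together with Lemma \ref{lem:exist} this proves (d), and it proves existence when \eqref{eq:C} fails. When \eqref{eq:C} holds we have $\underline t=\ell(1)\le r(1)=\overline t$, so a pure equilibrium exists.
\end{proof}

\begin{corollary}\label{cor:det}
If $X$ is deterministic, then the equilibria are exactly the common arrival times in the non-empty interval $[\underline t,\overline t]$. If $x_0=0$, then a mixed equilibrium exists.
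\end{corollary}

\begin{proof}
In the first case the left side of \eqref{eq:C} is zero. In the second, \eqref{eq:C} reads $f_{n-1}(0)\le A(0)$, which fails because $f_k(0)$ is strictly increasing in $k$.
\end{proof}

\section{Sensitivity analysis}\label{sec:sens}

In Sections \ref{sec:var}--\ref{sec:large} the penalty is linear and $\rho=\beta/(\beta+\gamma)$. The third assumption of the model then only requires $\mu<\infty$.

\subsection{Variability of the job sizes}\label{sec:var}

\begin{proposition}\label{prop:sqrt}
Let the penalty be linear. If $x_0\ge\mu\sqrt\rho$, then for every $n\ge2$ all equilibria are pure. If $x_0<\mu\sqrt\rho$, then a mixed equilibrium exists for all sufficiently large $n$.
\end{proposition}

\begin{proof}
For $\xi\in[0,1]$ put $t_\xi=-\xi(n-1)\mu$ and $J(\xi)=\int_0^1f(u-\xi)\,du=\frac12[\gamma\xi^2+\beta(1-\xi)^2]$. The law of large numbers gives $\max_{k<n}\E|Y_k-k\mu|=o(n)$. Hence
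\begin{equation}\label{eq:lln}
\lim_{n\to\infty}\frac{f_{n-1}(t_\xi)-A(t_\xi)}{(n-1)\mu}=\beta(1-\xi)-J(\xi)=\frac{\beta+\gamma}{2}(\rho-\xi^2).
\end{equation}
Take $\xi=x_0/\mu$, so that \eqref{eq:C} reads $f_{n-1}(t_\xi)\le A(t_\xi)$. If $\xi^2<\rho$, it fails for large $n$. On the other hand, for every $n$ we have $f_{n-1}(t_\xi)=(n-1)\mu\beta(1-\xi)$, and Jensen's inequality gives
\[
A(t_\xi)=\int_0^1\phi(t_\xi,u)\,du\ge\int_0^1f\big(t_\xi+(n-1)u\mu\big)\,du=(n-1)\mu J(\xi).
\]
So \eqref{eq:C} holds for every $n$ if $\xi^2\ge\rho$.
\end{proof}

For instance, with $\beta=\gamma$ the conclusion of \cite{GHR} holds for all $n$ exactly when $X\ge\mu/\sqrt2$ almost surely.

\subsection{Absence of pure equilibria}

\begin{proposition}\label{prop:none}
Let the penalty be linear and let $b=\binom n2\mu$. If $(\beta+\gamma)\E(X-b)^+>\gamma b$, then no equilibrium is pure. In particular, if $X$ is unbounded, then for each $n$ there is no pure equilibrium once $\beta/\gamma$ is large enough.
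\end{proposition}

\begin{proof}
Let $e_k=\E(\overline t+Y_k)^+$. Since $f(s)=-\gamma s+(\beta+\gamma)s^+$, the equation $A(\overline t)=f(\overline t)$ becomes
\begin{equation}\label{eq:ek}
(\beta+\gamma)(e_1+\dots+e_{n-1})=\gamma b.
\end{equation}
If a pure equilibrium exists then $\overline t$ is one, so $-\gamma\overline t=A(\overline t)\le B(\overline t)=\beta e_{n-1}\le\gamma b$. Thus $\overline t\ge-b$, and \eqref{eq:ek} gives $\gamma b\ge(\beta+\gamma)e_1\ge(\beta+\gamma)\E(X-b)^+$.
\end{proof}

This refutes the suggestion of \cite[Example 2]{GHR} for every $n>2$. Moderate parameters can suffice.

\begin{example}
Let $n=3$, $\beta=3$, $\gamma=1$, and let $X$ be exponential with mean $1$. With $z=-\overline t$ we have $e_1=e^{-z}$ and $e_2=(2+z)e^{-z}$. Equation \eqref{eq:ek} is $4(3+z)e^{-z}=3$, so $z>1.8$. Then $4z^2+3z>18$, which is equivalent to
\[
B(\overline t)=\frac{9(2+z)}{4(3+z)}<z=A(\overline t).
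\]
Hence $\overline t<\underline t$, and all the equilibria are mixed.
\end{example}

\subsection{Large populations}\label{sec:large}

\begin{proposition}\label{prop:large}
Fix a linear penalty and the distribution of $X$. There are $M,\lambda>0$ such that, for every $n$ and every equilibrium, $\P(T_1=\dots=T_n)\ge1-Me^{-\lambda n}$.
\end{proposition}

\begin{proof}
It suffices to treat mixed equilibria and large $n$. Fix $\sqrt\rho<\xi<\xi'<1$. By \eqref{eq:lln} and \eqref{eq:l}, for large $n$ we have $t_\xi<\ell(1)\le t_a$. The function $g$ is bounded and equals $\beta\mu$ on $[0,\infty)$, so $d(t_\xi,\xi')\to\beta\mu$ by the law of large numbers. Hence $d(t_a,u)\ge\beta\mu/2$ for $u\ge\xi'$ and large $n$. Lemma \ref{lem:mixed} now gives
\[
(n-1)\frac{\beta\mu}{2}\min\{1-p,1-\xi'\}\le\gamma\E(-t_a-Y_{n-1})^+\le\gamma(n-1)\mu\,\P\big(Y_{n-1}<\xi(n-1)\mu\big).
\]
The last probability is at most $(\E e^{\eta(\xi\mu-X)})^{n-1}$ for every $\eta>0$, and the base is less than $1$ for small $\eta$. Thus $1-p$ is exponentially small, uniformly over the equilibria, and so is $1-p^n\le n(1-p)$.
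\end{proof}

\subsection{Random population size}

Suppose that each of $n$ potential customers has a job independently with probability $q\in(0,1)$. For the others, an absent customer is the same as a job of size zero. Theorem \ref{thm:main} therefore applies with $x_0=0$. All equilibria are still symmetric, but by Corollary \ref{cor:det} a mixed one exists, even for unit jobs and $q$ arbitrarily close to $1$.

\section{Conclusion}

The result of \cite{GHR} has two parts, symmetry and purity, and they behave differently outside the base model. For identical customers, symmetry holds for all the convex penalties and i.i.d.\ job sizes considered here. Purity holds exactly when a cluster of $n-1$ jobs arriving at $\ell(1)$ is certain to keep the machine busy until the due date.

Some questions remain. For $n\ge3$ we have not determined the set of $p$ for which (M1)--(M3) is solvable, and in particular whether it is an interval. Convexity and the absence of waiting costs are both used in our proof of symmetry, and we do not know how far either can be relaxed.

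\section*{Appendix - Proofs}

All the exchanges of limits and expectations involving $V_i$ or $V_{ij}$ are justified by dominated convergence, since $V(t)-t$ lies between $0$ and the total size of the jobs involved.

\begin{proof}[Proof of Lemma \ref{lem:zero}]
Each $f_k$ is finite and convex, hence locally Lipschitz. The increment $f(s+x)-f(s)$ is non-decreasing in $s$ for $x\ge0$, which gives both monotonicity claims. Let $w=\sum_{k\le m}w_kg_k$. It is positive on $[0,\infty)$, and by monotone convergence it is negative near $-\infty$.

Let $w(t)=0$, so that $t<0$. If $t+Y_{m+1}<0$ almost surely, then $g_k(t)<0$ for all $k\le m$, which is impossible. Hence, for some $k\le m$, the event $\{t+Y_k<0\le t+Y_{k+1}\}$ has positive probability. On this event $f'(y+Y_{k+1})>0>f'(y+Y_k)$ for $y$ slightly larger than $t$. So $g_k(t')>g_k(t)$, and thus $w(t')>0$, for every $t'>t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dyn}]
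(a) The paths of $V$ are non-decreasing and right-continuous, and they jump only at arrivals. If $i$ arrives at $t$, his start time lies in $[V_i(t-),V_i(t)]$. This gives all the claims except \eqref{eq:tie}. His penalty equals $f(V_i(t-))$ plus the sum of $f(S_j+X_j)-f(S_j)$ over the jobs $j$ that arrive at $t$ and are drawn ahead of him, where $S_j$ is the start time of $j$. Since $S_j\ge V_{ij}(t-)$, replacing $S_j$ by $V_{ij}(t-)$ does not increase these terms. The event that $j$ arrives at $t$ ahead of $i$ has probability $\Delta F_j(t)/2$ and is independent of $(V_{ij},X_j)$. This proves \eqref{eq:tie}.

(b) Between arrivals, $V_i(y)$ is either constant or equal to $y$. With start times $S_j$ taken in the system without $i$,
\[
f(V_i(t))-f(V_i(s))=\int_s^tf'(y)\mathbf 1_{\{V_i(y)=y\}}\,dy+\sum_{j\ne i:\ s<T_j\le t}\big[f(S_j+X_j)-f(S_j)\big].
\]
Here $X_j$ is independent of $(T_j,S_j)$, and $V_{ij}(T_j-)\le S_j\le V_{ij}(T_j)$. Take expectations and put $\bar D_{ij}(y)=\E[g(S_j)\mid T_j=y]$.

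(c) Write $V=V_{ij}=W+I$. By \eqref{eq:V}, adding an independent job of size $X$ at time $y\le t$ changes $V(t)$ to
\[
V^y(t)=W(t)+\max\{I(y)+X,\,I(t)\}.
\]
Then \eqref{eq:ker} holds with $K_{ij}(y,t)=\E[f(V^y(t))-f(V(t))]$.

We claim that $f(V^y(t))-f(V(t))$ is non-decreasing in $t\in[y,0]$ on every path. At an arrival, $V^y$ and $V$ jump by the same amount. As $V^y\ge V$, convexity shows that the difference does not decrease. Between arrivals, as long as $V^y>V$, the process $V^y$ is constant, while $V$ is constant or equal to $t\le0$. So $f(V)$ does not increase. Once the two processes meet they stay equal. This proves the claim.

Finally, $I$ is $1$-Lipschitz, and $V^y(t)\in[b,Y_{n-1}]$ for $t\in[b,0]$, after renumbering the jobs. On this interval $|f'|\le|f'(b)|+f(Y_{n-1}+1)$. We may take $L=|f'(b)|+f_{n-1}(1)$.
\end{proof}

We record two consequences. First, by \eqref{eq:ker},
\begin{equation}\label{eq:H}
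\Phi_j(t)-\Phi_i(t)=\int_{(-\infty,t]}K_{ij}(y,t)\,d(F_i-F_j)(y).
\end{equation}
Second, let $s<t\le0$, and let $G$ be continuous and of bounded variation on $[s,t]$ with $G(s)=0$. Integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int_s^tK_{ij}(y,t)\,dG(y)-D_{ij}(t)G(t)\Big|\le L(t-s)\max_{[s,t]}|G|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:lead}]
(a) We have $C_i(t)\ge f(t)\prod_{j\ne i}(1-F_j(t))\to\infty$ as $t\to-\infty$, so $t_a>-\infty$. If $T_i\ge0$, then job $i$ starts no earlier than $V_i(0-)\ge0$. Thus
\begin{equation}\label{eq:late}
C_i(t)\ge\Phi_i(0-)\qquad\text{for }t\ge0.
\end{equation}
Suppose that two customers have mass on $[0,\infty)$. Then for one of them, say $i$, there is positive probability that both arrive there and that $i$ follows the other, whose job has positive size. On this event $i$ starts strictly after $V_i(0-)$. So $c_i=\E[C_i(T_i)\mid T_i\ge0]>\Phi_i(0-)\ge c_i$, a contradiction. As $n\ge2$, it follows that $t_a<0$.

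(b) Suppose that $F_j(s)<1$, and let $\sigma=\inf\{t>s:F_j(t)>F_j(s)\}$. Let $H=\Phi_j-\Phi_i$ and $\eta=H(s)-c_j+c_i>0$. Take $t=s$ or $s<t<\min\{\sigma,0\}$. Then $d(F_i-F_j)$ is a non-negative measure on $(-\infty,t]$. For $y\le s$ we have $K_{ij}(y,t)\ge K_{ij}(y,s)$, and for $s<y\le t$ we have $K_{ij}(y,t)\ge D_{ij}(y)\ge0$. By \eqref{eq:H}, $H(t)\ge H(s)$, and hence
\[
\Phi_j(t)=\Phi_i(t)+H(t)\ge c_j+\eta.
\]

If $\sigma\ge0$, then \eqref{eq:late} gives $C_j>c_j$ on $[0,\infty)$, where the remaining mass of $F_j$ lies. This is impossible, so $\sigma<0$. If $\sigma>s$, then \eqref{eq:tie} and \eqref{eq:dyn} show that $C_j(\sigma)$ and $\Phi_j(\sigma)$ are at least $\Phi_j(\sigma-)\ge c_j+\eta$. Thus, whether or not $\sigma=s$, we have $F_j(\sigma)=F_j(s)$ and $\Phi_j(\sigma)>c_j$. Then $C_j>c_j$ on some interval $(\sigma,\sigma+\epsilon)$, contrary to the definition of $\sigma$.
\end{proof}

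\begin{proof}[Proof of Lemma \ref{lem:start}]
\emph{Step 1: two estimates for the case $t_a=\theta$.} If $j,k,l$ are distinct and $t\ge\theta$, then $V_{jk}(t)\ge\theta+X_l\mathbf 1_{\{T_l\le t\}}$. Therefore
\begin{equation}\label{eq:LB}
D_{jk}(t)\ge g_1(\theta)F_l(t).
\end{equation}
Next suppose that $c_i=f(\theta)$, and that either $p_j=0$ for all $j\ne i$, or $n=2$ and the other customer has $p_j<1$. Let $m_i(t)$ be the second largest of the numbers $F_j(t)$, $j\ne i$, with $m_i=0$ if $n=2$. We claim that
\begin{equation}\label{eq:star}
m_i(t)/(t-\theta)\to\infty\qquad\text{as }t\downarrow\theta.
\end{equation}
In particular, these hypotheses cannot hold for $n=2$.

Put $h=t-\theta$ and $M(t)=\max_{j\ne i}(F_j(t)-p_j)$, which tends to $0$ with $h$. Conditioning on whether a third customer has arrived gives
\[
D_{ij}(t)\le g(t)+g_{n-2}(0)\sum_{k\ne i,j}F_k(t),\qquad\theta\le t\le0,
\]
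and $g(t)=O(h)$. Also $\Phi_i(\theta)=f(\theta)=c_i$, and $-f'\pi_i$ is bounded away from zero just after $\theta$. By \eqref{eq:dyn} there are $\kappa,\kappa'>0$ such that, for small $h$,
\[
0\le\Phi_i(t)-\Phi_i(\theta)\le-\kappa h+\kappa'M(t)\big(h+m_i(t)\big).
\]
This proves \eqref{eq:star}.

\emph{Step 2: the sign of $D_{1n}(t_a)$.} Now let $t_a$ be general. Number the customers so that $p_1\ge\dots\ge p_n$ and $t_a$ is in the support of $F_1$. Then $c_1=C_1(t_a)$, because either $p_1>0$ or $C_1$ is continuous at $t_a$.

Let $Z_k$ be independent Bernoulli variables with means $up_k$, and put
\[
\phi_i(u)=\E f_{\sum_{k\ne i}Z_k}(t_a),\qquad d_{ij}(u)=\E g_{\sum_{k\ne i,j}Z_k}(t_a).
\]
Then $C_i(t_a)=\int_0^1\phi_i$, $\Phi_i(t_a)=\phi_i(1)$ and $D_{ij}(t_a)=d_{ij}(1)$. Moreover,
\[
\phi_i'(u)=\sum_{j\ne i}p_jd_{ij}(u),\qquad \phi_n(u)-\phi_1(u)=u(p_1-p_n)d_{1n}(u).
\]
By Lemma \ref{lem:zero} each $d_{ij}$ is non-decreasing, and $d_{1j}\le d_{1n}\le d_{kn}$ for $j\ne1$ and $k\ne n$.

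We claim that $D_{1n}(t_a)\ge0$, and that equality requires $t_a=\theta$ and either $n=2$ or $p_2=0$. If $p_2>0$, then
\[
0\le\Phi_1(t_a)-C_1(t_a)=\int_0^1u\phi_1'(u)\,du\le\Big(\sum_{j\ne1}p_j\Big)\int_0^1u\,d_{1n}(u)\,du .
\]
So $d_{1n}(1)\ge0$. Equality forces $d_{1n}\equiv0$, hence $g(t_a)=d_{1n}(0)=0$, and then $n=2$ by \eqref{eq:LB} with $l=2$. If $p_2=0$, then $D_{1j}(t_a)=g(t_a)$ for all $j\ne1$, and $\Phi_1(t_a)=c_1$. Were $g(t_a)$ negative, \eqref{eq:dyn} would give $\Phi_1<c_1$ just after $t_a$. The claim follows.

\emph{Step 3: the atoms are equal.} Suppose first that $D_{1n}(t_a)>0$ and $p_1>p_n$. Then
\[
c_n-c_1\le C_n(t_a)-C_1(t_a)=(p_1-p_n)\int_0^1u\,d_{1n}(u)\,du<(p_1-p_n)d_{1n}(1)=\Phi_n(t_a)-\Phi_1(t_a).
\]
Also $D_{kn}(t_a)\ge D_{1n}(t_a)>0$ for all $k\ne n$. Lemma \ref{lem:lead}(b) gives $p_n=1$, a contradiction.

Suppose next that $D_{1n}(t_a)=0$. By Step 2, $t_a=\theta$ and $c_1=f(\theta)$. If $n=2$, then Step 1 forces $p_2=1$, and so $p_1=p_2$. If $n\ge3$, then $p_2=0$ and \eqref{eq:star} holds for $i=1$. Assume that $p_1>0$, and let $j\ne1$. All the $D_{jk}$ are non-negative from time $\theta$ on, and by \eqref{eq:LB} they are at least $g_1(\theta)p_1$ for $k\ne1,j$. Hence, for $t$ slightly larger than $\theta$,
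\[
\Phi_j(t)-\Phi_j(\theta)\ge f'(\theta)(t-\theta)+g_1(\theta)p_1m_1(t)\ge t-\theta .
\]
By \eqref{eq:tie}, $C_j(t)\ge\Phi_j(t-)>c_j$ for these $t$. So no customer $j\ne1$ arrives just after $\theta$, which contradicts \eqref{eq:star}. Thus all the $p_i$ are zero.

\emph{Step 4: the remaining claims.} Let $p<1$. The numbers $D_{ij}(t_a)$ are now all equal and non-negative, and the $\Phi_i(t_a)$ are all equal. If $c_j<c_i$, then Lemma \ref{lem:lead}(b) with $s=t_a$ gives $p=1$. So the costs are equal. If $D_{ij}(t_a)>0$, then \eqref{eq:steep} is immediate. Otherwise Step 3 shows that $n\ge3$, $(t_a,p)=(\theta,0)$, and the common cost is $f(\theta)$. Then \eqref{eq:star} holds for every $i$, and \eqref{eq:LB} gives $D_{ij}(t)\ge g_1(\theta)m_i(t)$. This yields \eqref{eq:steep}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
The case $p=1$ is clear. Let $p<1$ and let $c$ be the common cost. By \eqref{eq:steep} and monotonicity, $D_{ij}>0$ on $(t_a,\infty)$.

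We first show that nobody has an atom at a time $t\in(t_a,0)$ at which $F_j(t-)<1$ for all $j$. If $i$ and another customer both had one, \eqref{eq:tie} would give $C_i(t)>c$. If only $i$ had one, then $\Phi_i(t)=C_i(t)=c$, while $\Phi_j(t)>\Phi_j(t-)\ge c$ for $j\ne i$. No other customer would then arrive just after $t$. As $\pi_i>0$ there, \eqref{eq:dyn} would give $\Phi_i<c$.

Let $s\ge t_a$ be the supremum of the times $t\le0$ such that all the $F_j$ agree on $(-\infty,t]$, and suppose that $s<0$. If $s>t_a$, the common value $F_j(s-)$ is less than $1$, so there is no atom at $s$. In either case the $F_j(s)$ have a common value less than $1$. Choose $\epsilon\in(0,-s)$ so small that $F_j(s+\epsilon)<1$ for all $j$ and
\begin{equation}\label{eq:small}
L(t-s)<D_{ij}(t)\qquad\text{for all }i\ne j\text{ and }s<t\le s+\epsilon .
\end{equation}
For $s=t_a$ this is possible by \eqref{eq:steep}. All the $F_j$ and $\Phi_j$ are then continuous on $[s,s+\epsilon]$.

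Choose $i,j$ such that $G=F_i-F_j$ does not vanish identically on any right neighbourhood of $s$, and let $H=\Phi_j-\Phi_i$. Then $H(s)=0$. On a subinterval of $(s,s+\epsilon]$ where $H>0$ we have $C_j=\Phi_j>c$, so $F_j$ is constant and $G$ is non-decreasing. Likewise, $G$ is non-increasing where $H<0$. There are two cases.
\begin{enumerate}
\item $H(t')=0$ for some $t'\in(s,s+\epsilon]$. On $[s,t']$, the function $G$ is monotone on each component of $\{H\ne0\}$. So $M=\max_{[s,t']}|G|>0$ is attained at a zero $t>s$ of $H$. By \eqref{eq:H} and \eqref{eq:parts}, $D_{ij}(t)M\le L(t-s)M$. This contradicts \eqref{eq:small}.
\item $H$ has no zero in $(s,s+\epsilon]$. After exchanging $i$ and $j$ if necessary, $H>0$ there. Then $F_j(s+\epsilon)=F_j(s)<1$, and $G$ is non-decreasing on $(-\infty,s+\epsilon]$. This contradicts Lemma \ref{lem:lead}(b) at time $s+\epsilon$.
\end{enumerate}
So the $F_j$ agree on $(-\infty,0)$. They have the same mass on $[0,\infty)$, which is zero by Lemma \ref{lem:lead}(a). An atom at $t\in(t_a,0)$ would imply $F(t-)<1$, and was excluded above.
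\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thr}]
The integral in \eqref{eq:l} is jointly continuous, is non-decreasing in $t$ and $p$, and changes sign strictly at $\ell(p)$. At $p=0$ it equals $g/2$. It is at least the integral in \eqref{eq:r}, because $d$ is non-decreasing in its second argument. This proves the claims on $\ell$.

For each $k$, the function $t\mapsto f((t+Y_{n-1})^+)-f(t+Y_k)$ has a non-negative right derivative. The derivative is positive for $k=0$ and $t<0$. So $B-A$ is strictly increasing on $(-\infty,0]$. It tends to $-\infty$ as $t\to-\infty$ and is positive at $0$.

Condition \eqref{eq:C} says that $f_{n-1}\le A$ at $-(n-1)x_0$. By \eqref{eq:l} with $p=1$, this means $-(n-1)x_0\le\ell(1)$. Since $A=f_{n-1}$ at $\ell(1)$, the last claim follows from \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixed}]
Let $F$ be a symmetric mixed equilibrium with cost $c$. Then $p<1$ and $c=C(t_a)=a(t_a,p)$. Both $f(t_a)=\Phi(t_a-)$ and $\phi(t_a,p)=\Phi(t_a)$ are at least $c$, which gives (M1) for $p>0$. For $p=0$, (M1) follows from $g(t_a)=D(t_a)\ge0$. By Lemma \ref{lem:start}, either $d(t_a,p)>0$, or $n\ge3$ and $(t_a,p)=(\theta,0)$. In both cases $d(t_a,u)>0$ for $u>p$.

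Let $S\subseteq[t_a,0]$ be the support of the continuous part of $F$, and let $t_b=\min S<0$. By Lemma \ref{lem:sym}, $\Phi$ is continuous on $[t_a,0]$, and so $\Phi=c$ on $S$. At time $\max S$ everybody has arrived, and $V\ge t_a+Y_{n-1}$. Therefore $B(t_a)\le c\le\phi(t_a,p)$. Subtracting from $\phi(t_a,1)=f_{n-1}(t_a)$ gives \eqref{eq:key}. In particular, $t_a+(n-1)x_0<0$.

Suppose that $y\in S$, $y<0$, and $F$ is constant just after $y$. If $F(y)<1$, then $\pi>0$ there and \eqref{eq:dyn} gives $\Phi<c$. If $F(y)=1$, then $\pi>0$ just before $0$, because with positive probability all the others arrive close to $t_a$ with sizes close to $x_0$. So $\Phi(0)<c$. Both are impossible, and hence $S=[t_b,0]$. Now $\Phi(t_b)=c$ gives (M2). Since $\Phi$ is constant on $S$ and $D>0$ after $t_a$, equation \eqref{eq:dyn} gives (M3).

Conversely, assume (M1)--(M3) and put $c=a(t_a,p)=C(t_a)$. For $t<t_a$ we have $C(t)=f(t)>f(t_a)\ge c$. For $t>t_a$ we have $C=\Phi$. This function is non-increasing on $[t_a,t_b]$, equals $c$ on $[t_b,0]$ by \eqref{eq:dyn}, and is non-decreasing after $0$. So $F$ is an equilibrium, and it is mixed since $p<1$.
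\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
Let $F$ and $\tilde F$ satisfy (M1)--(M3) with the same $p$, and let $\delta=\tilde t_a-t_a\ge0$. Both are equilibria. By (M2), the length $h=t_b-t_a$ of the pause solves
\[
\int_0^h|f'(t_a+y)|\,\P(Y_N\le y)\,dy=\phi(t_a,p)-a(t_a,p).
\]
As long as $t_a+y<0$, the integrand is positive and non-increasing in $t_a$. The right side is non-decreasing in $t_a$, by \eqref{eq:l}. Hence $\tilde t_b-t_b\ge\delta$, with $\tilde t_b=t_b$ if $\delta=0$.

\emph{Case 1: $\delta=0$.} Suppose that $G=F-\tilde F$ is not identically zero, and let $s=\inf\{t:G(t)\ne0\}\in[t_b,0)$. The function $G$ is continuous, and $\Phi=\tilde\Phi$ on $[t_b,0]$. Switch the $n-1$ other customers from $\tilde F$ to $F$ one at a time, and apply \eqref{eq:ker} to each switch. This gives
\[
0=\Phi(t)-\tilde\Phi(t)=\sum_{k=0}^{n-2}\int_s^tK^{(k)}(y,t)\,dG(y),\qquad s<t\le0,
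\]
where $K^{(k)}$ is the kernel when $k$ of the remaining $n-2$ customers use $F$ and the rest use $\tilde F$. Each $K^{(k)}(t,t)$ is at least $d(t_a,p)\ge0$, and $K^{(n-2)}(t,t)=D(t)$. By \eqref{eq:parts},
\[
D(t)|G(t)|\le(n-1)L(t-s)\max_{[s,t]}|G|.
\]
By \eqref{eq:steep} and monotonicity, $D(t)>(n-1)L(t-s)$ on some interval $(s,s+\epsilon]$. Taking $t$ to maximize $|G|$ on this interval gives a contradiction.

\emph{Case 2: $\delta>0$.} Let $T:[p,1]\to[t_b,0]$ be the inverse of $F$, and put $T=t_a$ on $[0,p)$. Define $\tilde T$ likewise. Since $\pi\ge(1-F)^{n-1}$ and $D\le g_{n-2}(0)$, the density of $F$ is bounded away from zero on compact subsets of $[t_b,0)$. So $T$ is locally Lipschitz on $[p,1)$. As $F$ maps null sets in $[t_b,0]$ to null sets, for almost every $u\in(p,1)$,
\begin{equation}\label{eq:T}
T'(u)=\frac{(n-1)D(T(u))}{|f'(T(u))|\,\pi(T(u))}.
\end{equation}
The same holds for $\tilde T$. Let $w=\tilde T-T$ and $m(u)=\inf_{v\le u}w(v)$. Then $m(p)=\delta$.

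Consider $u\in(p,1)$ with $w(u)=m(u)>0$. Couple the two systems by giving each job the same size in both, and arrival times $T(U)$ and $\tilde T(U)$ for a uniform label $U$. The jobs that arrive by time $T(u)$ in the first system and by time $\tilde T(u)$ in the second are the same, namely those with $U\le u$. For each of them, $\tilde T(u)-\tilde T(U)\le T(u)-T(U)$. By \eqref{eq:V}, for any set of customers,
\[
\tilde V(\tilde T(u))-\tilde T(u)\ge V(T(u))-T(u).
\]
Also $T(u)<\tilde T(u)<0$. Thus, at these times, $\tilde\pi\le\pi$ and $\tilde D\ge D$, and $|f'(\tilde T(u))|\le|f'(T(u))|$. By \eqref{eq:T}, $w'(u)\ge0$ for almost every such $u$.

The function $m$ is locally Lipschitz and non-increasing on $[p,1)$. It is locally constant where $w>m$, and $m'=w'$ almost everywhere on $\{w=m\}$. Hence $m'=0$ almost everywhere on $\{m>0\}$, and so $m\equiv\delta$ on $[p,1)$. By continuity $w(1)\ge\delta$, whereas $T(1)=\tilde T(1)=0$.
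\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
We construct an equilibrium without a pause as a limit of distributions on grids. The initial data are taken from the compact connected set
\[
\Gamma=\{(\ell(p),p):0\le p\le1\}\cup\{(t,0):\theta\le t\le0\}.
\]
For $(t,p)\in\Gamma$ put $c=\phi(t,p)$. By \eqref{eq:l}, \eqref{eq:r} and $\ell\le r$, we have $c=a(t,p)\le f(t)$. As $d$ is non-decreasing in its second argument, $d(t,p)\ge0$ on $\Gamma$, with equality only if $g(t)=0$. Therefore
\begin{equation}\label{eq:pos}
\max\{d(t,p),g(y)\}>0\qquad\text{if }y>t\text{ or }y=0.
\end{equation}

\emph{Step 1: a solution on a grid.} Fix $m\ge1$. For $(t,p)\in\Gamma$ let $t_k=(1-k/m)t$, $0\le k\le m$. We choose the values $p=u_0\le u_1\le\dots\le u_m\le1$ of a cdf at these points, one at a time. Given $u_0,\dots,u_{k-1}$ and $u\in[u_{k-1},1]$, suppose that each other customer arrives at $t_0,\dots,t_k$ with probabilities $u_0,u_1-u_0,\dots,u-u_{k-1}$, and later otherwise. Let $\psi_k(u)$ be the resulting value of $\Phi(t_k)$, and let $\psi_0(u_0)=c$.

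The function $\psi_k$ is a polynomial in $(u_0,\dots,u_{k-1},u)$ whose coefficients are continuous in $t$. By \eqref{eq:ker} and \eqref{eq:pos},
\[
\psi_k'(u)=(n-1)D(t_k)\ge(n-1)\max\{d(t,p),g(t_k)\}>0 .
\]
By \eqref{eq:dyn}, $\psi_k(u_{k-1})\le\psi_{k-1}(u_{k-1})$, which is at most $c$ by induction. Let $u_k$ be the unique solution of $\psi_k(u)=\min\{c,\psi_k(1)\}$ in $[u_{k-1},1]$. By uniqueness and compactness, $u_k$ is continuous on $\Gamma$. So is $R=\psi_m(1)-c$.

At $(\ell(1),1)$ we have $R=B(\ell(1))-f_{n-1}(\ell(1))\le0$, and at $(0,0)$ we have $R=f_{n-1}(0)>0$. Hence $R$ vanishes at some $(t^m,p^m)\in\Gamma$. Write $c^m=\phi(t^m,p^m)$. At this point $u_m=1$. Moreover $\psi_k(u_k)=c^m$ for every $k$, since otherwise $u_k=1$ and $\psi_m(1)\le\psi_k(1)<c^m$. By \eqref{eq:dyn}, the resulting cdf $F^m$ satisfies
\[
\sup_{t^m\le y\le0}|\Phi^m(y)-c^m|=O(1/m),\qquad B(t^m)\le\Phi^m(0)=c^m\le f(t^m).
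\]

\emph{Step 2: the limit.} Along a subsequence, $(t^m,p^m)\to(t,p)\in\Gamma$, $c^m\to c=\phi(t,p)$, and $F^m$ converges weakly to a cdf $F$ supported in $[t,0]$, with $q:=F(t)\ge p$. Since $B(t)\le f(t)$, we have $t<0$.

For a fixed set of jobs that have arrived by time $y$, the value $V(y)$ is a continuous function of their arrival times. Hence $\Phi^m(y)\to\Phi(y)$ at every continuity point $y\in(t,0)$ of $F$. The same holds at $y=0$, by which time all jobs have arrived. By right-continuity, $\Phi=c$ on $[t,0]$. By \eqref{eq:pos}, $D(y-)>0$ for $y>t$, so \eqref{eq:dyn} shows that $F$ has no atom in $(t,0]$.

The function $\phi(t,\cdot)$ is non-decreasing on $[p,1]$, and $\phi(t,q)=\Phi(t)=c=\phi(t,p)$. So it equals $c$ on $[p,q]$. As $a(t,p)=c$, this gives $C(t)=a(t,q)=c$. Thus $C=c$ on $[t,0]$. Earlier arrivals cost more than $f(t)\ge c$, and later ones cost at least $\Phi(0)=c$. Hence $F$ is a symmetric equilibrium.

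If $F$ were pure, then $q=1$, and $A(t)$, $f_{n-1}(t)=\Phi(t)$ and $B(t)=\Phi(0)$ would all equal $c$. Then $t=\ell(1)$ by \eqref{eq:l}, and $\ell(1)+(n-1)x_0\ge0$ by \eqref{eq:B}. This is \eqref{eq:C}, which was assumed to fail.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
For $n=2$ we have $d(t,u)=g(t)$, so $\ell(p)=r(p)=\overline t=\theta$. If $\theta+x_0\ge0$, then \eqref{eq:C} holds and $\underline t=\theta$, and Theorem \ref{thm:main} gives the claim. Otherwise $\underline t>\overline t$ by Lemma \ref{lem:thr}, so all the equilibria are mixed. In any of them Lemma \ref{lem:start} gives $g(t_a)=D(t_a)>0$. Hence $t_a>\theta$, and $p=0$ by (M1). Existence and uniqueness now follow from parts (a) and (c) of Theorem \ref{thm:main}.
\end{proof}

\end{document}
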